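# The Banzhaf Interaction Index: A Short Proof of Its Axiomatization

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional model explanations score sets of features, rather than one feature at a time. Patel, Strobel and Zick show that four axioms single out one such explanation, the Banzhaf interaction index. These are symmetry, generalized 2-efficiency, the limit condition and monotonicity.

We give a short, self-contained proof of their theorem. Uniqueness comes from one chain of three equalities, which removes a feature from the game. The proof needs no basis of games and no auxiliary lemmas.

## 1 Introduction

A machine learning model may respond to a combination of features in a way that none of them accounts for alone. A medical risk model, for instance, may regard each of two drugs as harmless and still flag a patient who takes both. An *interaction index* reports such effects by giving a score to each set of features. Many indices are available, and one way to choose among them is to list the properties we want and ask which indices have them.

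Patel, Strobel and Zick [6] do this for the Banzhaf interaction index (BII), which they characterize by four axioms without assuming linearity. Their proof rests on four auxiliary results about null games and primitive (unanimity) games. It expands a game in the primitive basis and inducts on the number of terms, with further inductions along sequences of feature merges. A characterization is a better reason to trust an explanation when one can see why it holds, so a direct argument is worth having.

### 1.1 Our Contributions

We prove the same characterization, for all games and all orders of interaction (Theorem 1). To find the score of a set, take a feature $i$ inside it and a feature $j$ outside it. Alter the game so that $j$ becomes a *twin* of $i$, leaving the marginal effects of $i$ as they were. By monotonicity, the score does not change. By symmetry and generalized 2-efficiency, merging the twins doubles the score. Once no feature is left outside the set, the limit condition gives the answer.

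We also make explicit that the characterization concerns nonempty sets of features. This is implicit in [6], and it cannot be avoided (Example 2).

### 1.2 Related Work

**Interaction Indices:** Grabisch and Roubens [3] axiomatize BII using linearity, and the first three axioms below are theirs. Tsai, Yeh and Ravikumar [8] characterize the related Faith-Banzhaf index, also using linearity. The only proof of the linearity-free theorem that we know of is the one in [6]. It follows the pattern of Young's proof [9] for the Shapley value.

**The Banzhaf Value:** For individual players, Lehrer [4] introduces 2-efficiency, and Nowak [5] combines it with symmetry, the dummy axiom and Young's marginality. Casajus [1] gives a brief proof of Nowak's theorem, and later shows that its axioms are redundant [2]. These results do not cover interactions.

A standard argument in this line of work, going back to Lehrer, recovers the values of three players from their pairwise sums. It can be adapted to interactions, but it then splits into cases. Sets missing one feature and sets missing several need different triples of equations, and two-feature games need a separate argument. Our proof treats every nonempty proper subset by the same step, and solves no system of equations.

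**Making Players Symmetric:** The device of making players symmetric while preserving one player's marginal contributions appears in Pintér's proof [7] of Young's theorem. Our twin game is an instance of the construction in his Proposition 3.6. Pintér enlarges a class of symmetric players until it contains everyone, and then works backwards using efficiency. Our observation is that with generalized 2-efficiency a single pair suffices, at every order of interaction, because the pair can be merged at once.

## 2 Preliminaries

We follow the notation of [6], writing $T\cup i$ for $T\cup\{i\}$ and $T\cup ij$ for $T\cup\{i,j\}$. A *game* on a finite nonempty feature set $N$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. A model $f$, a point of interest $\vec x$ and a baseline $\vec x'$ induce the game
$$v(T)=f(\vec x_T,\vec x'_{N\setminus T})-f(\vec x').$$
Every game arises in this way: take $\vec x=\vec 1$ and $\vec x'=\vec 0$, and let $f$ send the indicator vector of $T$ to $v(T)$.

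Merging distinct features $i,j$ into one feature $[ij]$ gives the *reduced game* $v_{[ij]}$ on $(N\setminus ij)\cup[ij]$. For $T\subseteq N\setminus ij$ it is given by
$$v_{[ij]}(T)=v(T),\qquad v_{[ij]}(T\cup[ij])=v(T\cup ij).$$

For any real-valued set function $h$ and disjoint sets $A,T$, the *marginal effect* of $A$ at $T$ is
$$m_A(T,h)=\sum_{L\subseteq A}(-1)^{|A|-|L|}\,h(T\cup L). \tag{1}$$
This expression is linear in $h$.

An *interaction index* $I$ assigns a real number $I^v(A)$ to each game $v$ and each set $A$ of its features. As in [6], this includes games on feature sets obtained by merging.

## 3 Axiomatic Characterization of BII

The Banzhaf interaction index of $A$ is its average marginal effect:
$$B^v(A)=\frac{1}{2^{|N\setminus A|}}\sum_{T\subseteq N\setminus A}m_A(T,v). \tag{2}$$
The axioms of [6] are the following, where $v$ and $w$ are arbitrary games on a common feature set $N$, and $A\subseteq N$.

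**Symmetry (S):** Every permutation $\pi$ of $N$ satisfies $I^{\pi v}(\pi A)=I^v(A)$, where $(\pi v)(T)=v(\pi^{-1}T)$.

**Generalized 2-Efficiency (GE):** If $i,j\in N$ are distinct and $S\subseteq N\setminus ij$, then
$$I^{v_{[ij]}}(S\cup[ij])=I^v(S\cup i)+I^v(S\cup j).$$

**Limit Condition (L):** $I^v(N)=m_N(\emptyset,v)$.

**Monotonicity (M):** Suppose that $m_A(T,v)\ge m_A(T,w)$ for all $T\subseteq N\setminus A$. Then $I^v(A)>I^w(A)$ if one of these inequalities is strict, and $I^v(A)=I^w(A)$ if none is.

### 3.1 Characterization Result

**Theorem 1** (Patel, Strobel and Zick [6])**.** *BII satisfies (S), (GE), (L) and (M). Conversely, if $I$ satisfies these axioms, then $I^v(A)=B^v(A)$ for every game $v$ and every nonempty set $A$ of its features.*

*Proof.* Given distinct $i,j\in N$, we write a game as $v=(a,b,c,d)$, where
$$a(T)=v(T),\quad b(T)=v(T\cup i),\quad c(T)=v(T\cup j),\quad d(T)=v(T\cup ij)$$
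for $T\subseteq N\setminus ij$. Any four functions with $a(\emptyset)=0$ define a game in this way. Let $S\subseteq N\setminus ij$ and $T\subseteq N\setminus(S\cup ij)$. Pairing the terms $L$ and $L\cup i$ in (1) gives
$$m_{S\cup i}(T,v)=m_S(T,b-a),\qquad m_{S\cup i}(T\cup j,v)=m_S(T,d-c). \tag{3}$$
As $T$ varies, these are all the marginal effects of $S\cup i$.

*BII satisfies the axioms.* (S) holds because $m_{\pi A}(\pi T,\pi v)=m_A(T,v)$. (L) is the case $A=N$ of (2), and (M) holds because the weights in (2) are positive. For (GE), let $\beta(h)$ be the average of $m_S(T,h)$ over $T\subseteq N\setminus(S\cup ij)$. By (3), and the same pairing for $j$ and for $[ij]$,
$$
\begin{aligned}
B^v(S\cup i)&=\tfrac12\beta(b-a)+\tfrac12\beta(d-c),\\
B^v(S\cup j)&=\tfrac12\beta(c-a)+\tfrac12\beta(d-b),\\
B^{v_{[ij]}}(S\cup[ij])&=\beta(d-a).
\end{aligned}
$$
Since $\beta$ is linear, the first two lines add up to the third.

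*Uniqueness.* Let $I$ satisfy the axioms. We induct on $|N\setminus A|$, for all games at once. If $A=N$, then $I^v(A)=B^v(A)$ by (L). Otherwise choose $i\in A$ and $j\in N\setminus A$, put $S=A\setminus i$, and replace $v=(a,b,c,d)$ by the *twin game*
$$w=(a,\;b,\;b,\;b+d-c).$$
By (3), the set $A=S\cup i$ has the same marginal effects in $w$ as in $v$. The two middle entries of $w$ are equal, so exchanging $i$ and $j$ leaves $w$ unchanged. Hence
$$2I^v(A)\overset{\text{(M)}}{=}2I^w(S\cup i)\overset{\text{(S)}}{=}I^w(S\cup i)+I^w(S\cup j)\overset{\text{(GE)}}{=}I^{w_{[ij]}}(S\cup[ij]). \tag{4}$$
Equation (4) also holds for $B$, which satisfies the axioms. In $w_{[ij]}$, only $|N\setminus A|-1$ features lie outside the nonempty set $S\cup[ij]$. By induction, the right-hand side of (4) is therefore the same for $I$ and $B$, and so $I^v(A)=B^v(A)$. $\qquad\blacksquare$

### 3.2 Explaining the Proof

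The proof computes a score directly from the axioms. For a multilinear model, the twin game discards the terms that contain $x_j$ but not $x_i$. In their place it puts copies of the terms that contain $x_i$ but not $x_j$, with $x_j$ substituted for $x_i$.

**Example 1.** Let $\vec x=(1,1,1)$, $\vec x'=(0,0,0)$ and
$$f=x_1x_2+5x_1x_3+2x_1x_2x_3.$$
We compute the score of $\{1,2\}$, taking $i=2$ and $j=3$. The term $5x_1x_3$ does not involve feature 2, so (M) lets us pass to the twin model
$$x_1x_2+x_1x_3+2x_1x_2x_3.$$
Here $\{1,2\}$ and $\{1,3\}$ have the same score, by (S). Merging features 2 and 3 into a feature $y$ gives the model $4x_1y$, whose pair of features has score 4 by (L). By (GE), the score of $\{1,2\}$ is 2. This agrees with (2), since the two marginal effects of $\{1,2\}$ under $f$ are 1 and 3.

Both our proof and the proof in [6] select a feature from the set being scored, so both need that set to be nonempty. No proof can remove this requirement.

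**Example 2.** Let $I$ agree with $B$ on nonempty sets, and put $I^v(\emptyset)=2B^v(\emptyset)$. Axioms (GE) and (L) involve only nonempty sets, and doubling preserves (S) and (M). Thus $I$ satisfies all four axioms. However, in the one-feature game with $v(N)=1$, we have $I^v(\emptyset)=1$ and $B^v(\emptyset)=\frac12$. The score of the empty set, which describes no interaction, must therefore be fixed by convention.

## 4 Discussion and Future Work

The uniqueness argument uses only part of the axioms. It needs just the equality clause of (M), and it applies (S) and (GE) only to a pair of twins. In addition, all sets scored in (4) have the same size. The characterization therefore holds for each order separately: an explanation that reports only pairwise scores, and obeys the axioms for pairs, must report those of BII.

Theorem 1, like the theorem of [6], concerns all real-valued games. The proof also works on any subclass closed under merging and under forming twin games. Games with values in $\{0,1\}$ do not form such a class, since the twin game of $(0,1,0,1)$ is $(0,1,1,2)$. For individual players, Casajus [1] treats simple games as well. It would be interesting to find a single recursion like (4) that stays within the games induced by binary classifiers.
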